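# POLITEX: The Regret Bound from a Single Likelihood-Ratio Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Abbasi-Yadkori et al. (2019a), a high-probability regret bound for POLITEX in uniformly mixing MDPs. The proof uses the Bellman equation and one deterministic inequality about products of likelihood ratios. Along the sequence of policies the product telescopes, and along a trajectory it has mean one. These two facts control the policy updates and the noise in the costs. The resulting bound has no explicit dependence on the number of states, and its noise term is of order $T^{1/2}$ instead of $T^{3/4}$. We recover the original inequality with its constants under two conditions that its published proof uses implicitly, and show that it fails if either is dropped.

## 1. Introduction

We study the regret of POLITEX, a policy iteration scheme for average-cost Markov decision processes (MDPs) due to Abbasi-Yadkori et al. (2019a). Their main result, Theorem 4.5, converts any guarantee on action-value estimation into a high-probability regret bound.

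The original proof has two separate parts. The first adapts a tail bound for randomized expert prediction and takes a weighted union bound over states. The second constructs a vector-valued Doob martingale, uses mixing to control its increments and its initial value, applies Azuma's inequality, and takes a union bound over phases. This suggests a question: *Can one elementary argument do the work of both parts?*

We show that it can. The POLITEX update multiplies a distribution by an exponential and renormalizes it, and so does the change of measure behind Hoeffding's inequality. Lemma 4.2 says that a centered sum is small unless the associated product of likelihood ratios is large. For the policy updates, this product is at most the number of actions. For the trajectory, Markov's inequality bounds it. Beyond Taylor's theorem and Markov's inequality, we quote no results in the proof of the bound.

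### 1.1. Related work

**Analyses of POLITEX:** The reduction to one expert problem per state is due to Even-Dar et al. (2009) and rests on the performance difference formula (Cao, 1999). We keep this reduction and the regret decomposition of Abbasi-Yadkori et al. (2019a). Both parts of the original proof are reused by Abbasi-Yadkori et al. (2019b), and the second by Hao et al. (2021). Lazić et al. (2021) already reduce the noise term to order $\sqrt T$, even for short phases. They add an argument based on slowly changing policies and retain the union bound over states. Agarwal et al. (2021) analyze the same update deterministically in discounted problems.

**Concentration from the Bellman equation:** Writing a sum along a Markov chain as a martingale plus boundary terms is classical. Glynn & Ormoneit (2002) prove a Hoeffding inequality this way, and the device is common in regret analysis (Jaksch et al., 2010; Wei et al., 2020). Eq. (7) below is an instance of it.

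**Regret bounds and tail bounds:** The standard proofs of the exponential weights bound (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) and of Azuma's inequality both use a lemma of Hoeffding (1963). Lemma 4.2 isolates the computation they share. Vovk (2007) gives a pathwise form of Hoeffding's inequality, and Rakhlin & Sridharan (2017) develop a general equivalence between regret inequalities and martingale tail bounds. Our contribution is to reduce the whole POLITEX analysis to this one computation.

## 2. Problem definition and background

### 2.1. Definitions and notation

Write $[n]=\{1,\dots,n\}$. For a distribution $p$ and a real function $f$ on a finite set, let
$$\langle p,f\rangle=\sum_y p(y)f(y),\qquad \|f\|_{L^1(p)}=\langle p,|f|\rangle,\qquad \operatorname{sp}(f)=\max f-\min f.$$

### 2.2. Problem definition

The MDP has finitely many states, $A$ actions, costs $c(x,a)\in[0,1]$ and transition probabilities $P(x'|x,a)$. We abbreviate a state-action pair by $z=(x,a)$. Under a stationary policy $\pi$, these pairs form a Markov chain with kernel
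$$H_\pi(z,z')=P(x'|z)\,\pi(a'|x').$$
For a state distribution $\mu$, put $(\mu\otimes\pi)(x,a)=\mu(x)\pi(a|x)$.

Let $(z_t)$ be the trajectory of the learner and $(z_t^*)$ that of a fixed reference policy $\pi^*$. The regret is
$$\mathfrak R_T=\sum_{t=1}^T\big(c(z_t)-c(z_t^*)\big).$$
The initial distributions are arbitrary, and the two trajectories need not be independent.

### 2.3. Value functions

Our only assumption on the MDP is Assumption A2 of Abbasi-Yadkori et al. (2019a).

**Assumption M** ***(Uniform mixing)*** For some $\kappa>0$, every $H_\pi$ has a stationary distribution $\nu_\pi$ satisfying
$$\|(\nu-\nu_\pi)^\top H_\pi\|_1\le e^{-1/\kappa}\|\nu-\nu_\pi\|_1\quad\text{for all distributions }\nu.$$

The average cost and the action-value function of $\pi$ are
$$\lambda_\pi=\langle\nu_\pi,c\rangle,\qquad Q_\pi=\sum_{k\ge0}\big(H_\pi^kc-\lambda_\pi\big).$$
By Assumption M, each row of $H_\pi^k$ is within $2e^{-k/\kappa}$ of $\nu_\pi$ in $\ell_1$. Since $|c-\frac12|\le\frac12$, the $k$th term of the series is at most $e^{-k/\kappa}$ in absolute value. The term $k=0$ has span at most one, and $\sum_{k\ge1}e^{-k/\kappa}\le\kappa$. Hence the series converges, and
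$$c-\lambda_\pi=Q_\pi-H_\pi Q_\pi,\qquad \operatorname{sp}(Q_\pi)\le B:=1+2\kappa.\tag{1}$$

Write $\nu^*=\nu_{\pi^*}$ and let $\mu^*$ be its state marginal. By stationarity, a transition from a pair drawn from $\nu^*$ leads to a state with law $\mu^*$. Thus $(\nu^*)^\top H_\pi=\mu^*\otimes\pi$ for every $\pi$. Averaging the Bellman equation in (1) over $\nu^*$ gives the performance difference formula:
$$\lambda_\pi-\lambda_{\pi^*}=\langle\mu^*\otimes\pi-\nu^*,\,Q_\pi\rangle.\tag{2}$$

## 3. The POLITEX algorithm

Time is divided into phases of length $\tau$, and the first policy $\pi_1$ is uniform. During phase $i$ the learner follows $\pi_i$. It then forms an estimate $\widehat Q_i$ of $Q_{\pi_i}$ from the data seen so far, by any method, and sets
$$\pi_{i+1}(a|x)\propto\pi_i(a|x)\exp\big(-\eta\widehat Q_i(x,a)\big).\tag{3}$$
We write $\pi_{(t)}$ for the policy in use at time $t$.

## 4. The regret of POLITEX

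As in the original analysis, we split the regret into a pseudo-regret and two noise terms:
$$\mathfrak R_T=\underbrace{\sum_{t=1}^T(\lambda_{\pi_{(t)}}-\lambda_{\pi^*})}_{\overline{\mathfrak R}_T}+\underbrace{\sum_{t=1}^T\big(c(z_t)-\lambda_{\pi_{(t)}}\big)}_{V_T}+\underbrace{\sum_{t=1}^T\big(\lambda_{\pi^*}-c(z_t^*)\big)}_{W_T}.$$

**Theorem 4.1.** *Let Assumption M hold, and let $E=\lfloor T/\tau\rfloor\ge1$, $\delta\in(0,1)$ and $Q_{\max}>0$. Suppose that for each $i\in[E]$, with probability at least $1-\delta/E$,*
$$\max_{\nu\in\{\nu^*,\,\mu^*\otimes\pi_i\}}\|Q_{\pi_i}-\widehat Q_i\|_{L^1(\nu)}\le\varepsilon\quad\text{and}\quad\max_x\operatorname{sp}\big(\widehat Q_i(x,\cdot)\big)\le Q_{\max}.\tag{4}$$
*If $\eta=\sqrt{8\log(A)/E}/Q_{\max}$, then with probability at least $1-2\delta$,*
$$\mathfrak R_T\le2T\varepsilon+\tau Q_{\max}\sqrt{\frac{E\log A}{2}}+B\Big(E+1+\sqrt{2T\log(2/\delta)}\Big)+(T-E\tau).\tag{5}$$

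All three terms of the decomposition are handled by the following deterministic lemma.

**Lemma 4.2.** *Let $n\ge1$, $D>0$, $K>1$ and $\theta=\sqrt{8\log(K)/n}/D$. Consider at most $n$ triples $(p_k,f_k,y_k)$, where $p_k$ is a distribution on a finite set, $\operatorname{sp}(f_k)\le D$ and $p_k(y_k)>0$. Let $q_k$ be the distribution proportional to $p_ke^{\theta f_k}$. Then*
$$\prod_k\frac{q_k(y_k)}{p_k(y_k)}\le K\quad\Longrightarrow\quad\sum_k\big(f_k(y_k)-\langle p_k,f_k\rangle\big)\le D\sqrt{\frac{n\log K}{2}}.$$

*Proof.* The function $\phi(s)=\log\langle p_k,e^{sf_k}\rangle$ has $\phi(0)=0$ and $\phi'(0)=\langle p_k,f_k\rangle$. Its second derivative is the variance of $f_k$ under the distribution proportional to $p_ke^{sf_k}$, which is at most $D^2/4$. By Taylor's theorem,
$$\log\frac{q_k(y_k)}{p_k(y_k)}=\theta f_k(y_k)-\phi(\theta)\ge\theta\big(f_k(y_k)-\langle p_k,f_k\rangle\big)-\frac{\theta^2D^2}{8}.$$
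Summing over $k$ bounds the centered sum by $\log(K)/\theta+n\theta D^2/8=D\sqrt{n\log(K)/2}$. □

*Proof of Theorem 4.1.* Each step after time $E\tau$ adds at most one to the regret, so we may assume $T=E\tau$.

**Along the policies, the product telescopes.** If $A=1$, then $\overline{\mathfrak R}_T=0$, so let $A\ge2$. With probability at least $1-\delta$, Eq. (4) holds for all $i\in[E]$. On this event, fix $(x,a)$ and apply the lemma with
$$(p_i,f_i,y_i)=\big(\pi_i(\cdot|x),\,-\widehat Q_i(x,\cdot),\,a\big),\qquad(n,D,K)=(E,Q_{\max},A).$$
Here $\theta=\eta$, so $q_i=\pi_{i+1}(\cdot|x)$ by (3). The product equals $\pi_{E+1}(a|x)/\pi_1(a|x)\le A$, and therefore
$$\sum_{i=1}^E\Big(\big\langle\pi_i(\cdot|x),\widehat Q_i(x,\cdot)\big\rangle-\widehat Q_i(x,a)\Big)\le Q_{\max}\sqrt{\frac{E\log A}{2}}.$$
Average over $(x,a)\sim\nu^*$. The $i$th summand becomes $\langle\mu^*\otimes\pi_i-\nu^*,\widehat Q_i\rangle$, which by (2) and (4) is at least $\lambda_{\pi_i}-\lambda_{\pi^*}-2\varepsilon$. Multiplying by $\tau$ gives
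$$\overline{\mathfrak R}_T\le2T\varepsilon+\tau Q_{\max}\sqrt{E\log(A)/2}.\tag{6}$$

**Along a trajectory, the product has mean one.** If a phase occupies times $r,\dots,s$ and uses policy $\pi$, then (1) gives
$$\sum_{t=r}^s\big(c(z_t)-\lambda_\pi\big)=\big[Q_\pi(z_r)-H_\pi Q_\pi(z_s)\big]+\sum_{t=r}^{s-1}\big(Q_\pi(z_{t+1})-H_\pi Q_\pi(z_t)\big).\tag{7}$$
The bracket has absolute value at most $B$, because $H_\pi Q_\pi(z_s)$ is an average of values of $Q_\pi$. Apply the lemma to all times $t<T$ for which $t$ and $t+1$ lie in the same phase, with
$$(p_t,f_t,y_t)=\big(H_{\pi_{(t)}}(z_t,\cdot),\,Q_{\pi_{(t)}},\,z_{t+1}\big),\qquad(n,D,K)=(T,B,2/\delta).$$
Given the history through time $t$, including $\pi_{(t)}$, the distributions $p_t,q_t$ are fixed and $z_{t+1}$ has law $p_t$. Each factor $q_t(z_{t+1})/p_t(z_{t+1})$ thus has conditional mean one, so the product has mean one. By Markov's inequality, the product is at most $2/\delta$ with probability at least $1-\delta/2$. In that case, summing (7) over the phases gives
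$$V_T\le BE+B\sqrt{T\log(2/\delta)/2}.\tag{8}$$

The reference trajectory is a single phase of length $T$. The same argument with $f_t=-Q_{\pi^*}$ shows that, with probability at least $1-\delta/2$,
$$W_T\le B+B\sqrt{T\log(2/\delta)/2}.\tag{9}$$
Adding (6), (8) and (9) proves the theorem. □

We now recover Theorem 4.5 of Abbasi-Yadkori et al. (2019a). It is stated in terms of
$$S_\delta(A,\mu^*)=\sqrt{\frac{\log A}{2}}+\sum_{x:\,\mu^*(x)>0}\mu^*(x)\sqrt{\frac{\log(2/\delta)+\log(1/\mu^*(x))}{2}}$$
and of an error function $\varepsilon(\delta',\tau)$. Its hypothesis is that, for each $i\in[E]$ and with probability at least $1-\delta'$, both errors in (4) are at most $\varepsilon(\delta',\tau)$ and $\widehat Q_i$ takes values in a fixed interval of length $Q_{\max}$.

**Corollary 4.3.** *Suppose this hypothesis and Assumption M hold, and choose $\eta$ as in Theorem 4.1. Let $T=E\tau$ and $\kappa\ge1/2$; more generally, $4\kappa^2\min(E,\tau)\ge1$ suffices in place of $\kappa\ge1/2$. Then with probability at least $1-2\delta$,*
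$$\begin{aligned}\mathfrak R_T\le{}&(E+1)\kappa+2T\varepsilon\big(\tfrac{\delta}{2E},\tau\big)+E^{1/2}\tau Q_{\max}S_\delta(A,\mu^*)\\&+4\kappa\sqrt{2T\log(2/\delta)}+4E\kappa\sqrt{2\tau\log(2T/\delta)}.\end{aligned}\tag{10}$$

The proof, in Appendix A, is a comparison of constants.

The conditions on $T$ and $\kappa$ are missing from the published statement, but its proof uses both. It assigns every time step to one of the first $E$ phases. Its Lemma A.1 also bounds $\sum_{t\ge0}e^{-t/\kappa}$ by $2\kappa$, which requires $\kappa>1/2$. Appendix C shows that (10) is false if either condition is omitted. No MDP is excluded: Theorem 4.1 needs neither condition, and Assumption M remains true when $\kappa$ is increased.

Tuning the phase length gives the $T^{3/4}$ rate. The calculation is in Appendix B.

**Corollary 4.4.** *Suppose Assumption M and the hypothesis above hold with $\varepsilon(\delta',\tau)=\varepsilon_0+C\sqrt{\log(1/\delta')/\tau}$. For any $T\ge1$, take $\tau=\lfloor\sqrt T\rfloor$ and $\eta$ as in Theorem 4.1. Then with probability at least $1-2\delta$,*
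$$\mathfrak R_T\le2\varepsilon_0T+T^{3/4}\Big(Q_{\max}\sqrt{\log(A)/2}+3C\sqrt{\log(T/\delta)}\Big)+B\sqrt T\Big(4+\sqrt{2\log(2/\delta)}\Big).$$

## 5. Discussion

**Comparison of proofs.** We no longer need the randomized forecaster, the Doob martingale and its increment bound, the separate estimate of the expected costs, the union bound over states, or the union bound over phases in the noise term.

One could also shorten the original proof by combining the standard tools of Section 1.1: the deterministic exponential weights theorem, Eq. (7) and Azuma's inequality. That route still imports two theorems, each with its own exponential potential and parameter tuning. Here both are replaced by Lemma 4.2, which is proved once. Each application only has to bound a product.

**What the bound gains.** If $\mu^*$ is uniform on $S$ states, then $S_\delta(A,\mu^*)\ge\sqrt{\log(S)/2}$. So (10) grows with the size of the state space, while (5) has no such term. The term of order $E\sqrt\tau$ in (10) is also gone.

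**Scope.** Mixing is used only to obtain (1). Theorem 4.1 therefore also holds in unichain MDPs with periodic policies, with $B$ any uniform bound on $\operatorname{sp}(Q_\pi)$. As in the original theorem, accuracy of the estimates is a hypothesis. Verifying it for a particular estimator, such as LSPE, is a separate problem that we do not revisit.

## A. Proof of Corollary 4.3

Apply Theorem 4.1 with $\varepsilon=\varepsilon(\delta/(2E),\tau)$. Since $S_\delta(A,\mu^*)\ge\sqrt{\log(A)/2}$ and $T=E\tau$, only the terms involving $\kappa$ need to be compared.

The claim is vacuous for $\delta\ge1/2$, so we may assume $u:=\sqrt{2\log(2/\delta)}\ge3/2$. The condition on $\kappa$ says that $1\le2\kappa\sqrt\tau$ and $1\le2\kappa\sqrt E$. Hence
$$B\le\kappa+3\kappa\sqrt\tau\le\kappa+2\kappa u\sqrt\tau\qquad\text{and}\qquad B\le2\kappa(1+\sqrt E).$$
Using $\tau\le T$ and $\sqrt{ET}=E\sqrt\tau$, these give
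$$B(E+1)\le\kappa(E+1)+2\kappa u\big(E\sqrt\tau+\sqrt T\big),\qquad Bu\sqrt T\le2\kappa u\big(\sqrt T+E\sqrt\tau\big).$$
The right-hand sides sum to $\kappa(E+1)+4\kappa u\sqrt T+4\kappa uE\sqrt\tau$. Since $u\le\sqrt{2\log(2T/\delta)}$, Eq. (10) follows. □

## B. Proof of Corollary 4.4

Apply Theorem 4.1 with $\varepsilon=\varepsilon(\delta/E,\tau)$. Since $\sqrt T/2\le\tau\le\sqrt T$ and $E\le T/\tau$,
$$2T\varepsilon\le2\varepsilon_0T+2\sqrt2\,CT^{3/4}\sqrt{\log(T/\delta)},\qquad\tau\sqrt E\le\sqrt{\tau T}\le T^{3/4}.$$
Moreover, $E+1\le3\sqrt T$ and $T-E\tau\le\sqrt T\le B\sqrt T$. Substituting these into (5) gives the claim. □

## C. The conditions in Corollary 4.3 cannot be omitted

Both examples use one state and four actions, with costs $1,0,0,0$. The reference policy always plays an action of cost zero. Every row of $H_\pi$ equals $\nu_\pi$, so Assumption M holds for every $\kappa>0$, and $Q_\pi=c-\lambda_\pi$.

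**Small $\kappa$.** Let $T=E\tau$ and $\kappa\sqrt E\le1/50$, and take $\widehat Q_i\equiv-1/4$. Every $\pi_i$ is then uniform, and the hypothesis holds surely with $\varepsilon\equiv1/4$ and any $Q_{\max}>0$.

Put $\delta=4^{-T}/3$, so that $\mathfrak R_T=T$ with probability $4^{-T}>2\delta$. Since $\log(2T/\delta)\le T\log24\le3.2T$, the terms of (10) involving $\kappa$ sum to at most
$$(2+8\sqrt{6.4})\,\kappa\sqrt E\,T\le0.46\,T.$$
The error term equals $T/2$. For small enough $Q_{\max}$, the right-hand side of (10) is thus below $T$, and (10) fails with probability greater than $2\delta$. In particular, when $E\le\tau$, our general condition on $\kappa$ is necessary up to a constant factor.

**An incomplete last phase.** Let $\kappa=1$, $\delta=1/4$ and $T=2\tau-1$, so that $E=1$. Take $\widehat Q_1=-1/4-Q_{\max}c$. The hypothesis holds surely with $\varepsilon\equiv(1+Q_{\max})/4$.

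Since $\eta Q_{\max}=\sqrt{8\log4}>3$, the policy $\pi_2$ plays the costly action with a probability $p>20/23$ that does not depend on $\tau$. By the law of large numbers, $\mathfrak R_T/\tau\to1/4+p>1.1$ in probability as $\tau\to\infty$. The right-hand side of (10), divided by $\tau$, tends to $1+Q_{\max}(1+S_\delta(A,\mu^*))$, which is below $1.1$ for small $Q_{\max}$. So (10) fails with probability tending to one, and a term of order $T-E\tau$, as in (5), is needed.
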